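# Spurious Buckets: The Optimal Bucket Order of Random Rankings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bucket order closest in $L_1$ to a pair order matrix chooses its own number of buckets. We ask how many it chooses when the data contain no order at all.

Take $m$ independent uniformly random rankings of $n\to\infty$ items. We show that a single bucket becomes optimal at $m\approx2.447\ln n$, within a window of bounded width. If $(\ln n)/m$ tends to a finite limit $a$ outside a discrete set, then with high probability every optimum has exactly $K(a)$ buckets. Here $K(a)$ is the size of an explicit tree of entropy minimizers. It has infinitely many jumps and is at least $(2-o(1))a/\ln a$.

We also plant a fixed number of nearly equal buckets and let a fraction $\rho<\frac12$ of the rankings be noise. We find the sharp thresholds for exact recovery by the optimum and by the bucket pivot algorithm with its default parameter. The algorithm needs at least twice as many rankings.

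**Categories and Subject Descriptors:** G.3 [**Probability and Statistics**]

**General Terms:** Algorithms, Theory

**Keywords:** Bucket order, overfitting, phase transition, large deviations

## 1. INTRODUCTION

Ties allow a consensus ranking to leave out distinctions that the data do not support. Gionis, Mannila, Puolamäki and Ukkonen [11] turned this idea into an optimization problem: record how often each item precedes each other item, and find the ranking with ties, or *bucket order*, closest to these frequencies. They proposed bucket orders as a guard against overfitting, and stressed that the objective selects the number of buckets without a parameter.

Suppose that $m$ jurors rank $n$ films by drawing lots. The right summary is one bucket. However, if $n$ is large, some films are lucky with most jurors, and the objective gives them a bucket of their own. Some of these are lucky even in that company, and so on.

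In this paper we determine the outcome of this process when $m$ is at least of order $\ln n$. With high probability, the first few cases are as follows.

| Number of random rankings | Buckets in every optimum |
|---|---|
| $m>2.45\ln n$ | 1 |
| $0.74\ln n<m<2.44\ln n$ | 3 |
| $0.57\ln n<m<0.73\ln n$ | 5 |

Theorem 1 continues the table indefinitely and gives the exponent of each bucket's size. It also holds for squared error, and for any other continuous, strictly increasing function of the entrywise error.

The theorem describes the exact optimum of an NP-hard problem. Approximation guarantees do not reveal this structure, since the spurious buckets affect a vanishing fraction of the pairs. Our approach is to show that the optimum has one dominant bucket, which determines almost exactly which items lie on each side of it. Conditioning on this information makes almost all items on one side statistically alike, so the argument can be repeated.

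We then turn to the artificial data of [11], where a bucket order is planted and a fraction $\rho$ of the rankings are noise. For a fixed number of nearly equal buckets, the recovery threshold of the optimum stays at $2.447\ln n$ rankings until $\rho\approx0.316$. It remains below $6.4\ln n$ for all $\rho<\frac12$. The threshold of the pivot algorithm of [11] starts at $5.12\ln n$, and its coefficient diverges as $\rho\to\frac12$.

Section 2 gives the definitions and Section 3 the deterministic tools. Section 4 treats random rankings, Section 5 planted buckets, and Section 6 the pivot algorithm. Earlier work is discussed in Section 7 and open questions in Section 8.

## 2. BASIC DEFINITIONS

Let $M$ be a set of $n$ items. A bucket order $B$ is an ordered partition of $M$ into nonempty buckets. We write $(u,v)\in B$ if the bucket of $u$ precedes that of $v$. The entry $C^B_{uv}$ is $1$, $\frac12$ or $0$ according as $u$ precedes, is tied with, or follows $v$.

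Given $m$ total orders of $M$, the *pair order matrix* $C$ has as its entry $C_{uv}$ the fraction in which $u$ precedes $v$, with $C_{uu}=\frac12$. A bucket order is *optimal* if it minimizes
$$L_1(C,C^B)=\sum_{u\ne v}|C_{uv}-C^B_{uv}|.$$

PROBLEM 1. *Describe the optimal bucket orders of $m$ independent uniformly random rankings.*

**Generating the rankings.** Give the items independent uniform score vectors $X_u\in[0,1]^m$, and let ranking $i$ list them by decreasing $X_{ui}$. Then $C_{uv}=c(X_u,X_v)$ for $u\neq v$, where $c(x,y)$ is the fraction of coordinates with $x_i>y_i$. We write $s_u=\frac1m\sum_iX_{ui}$ for the mean score. More generally, $\bar g(x)=\frac1m\sum_i g(x_i)$ for a function $g$ on $[0,1]$.

**Conventions.** We let $n\to\infty$ with $m=m(n)$, and put $a_n=(\ln n)/m$. If $a_n$ has a finite limit $a$, then $m\to\infty$ and $n=e^{m(a+o(1))}$. "With high probability" (whp) means with probability tending to 1. Decimals are numerical values of exactly defined constants.

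A *density* is a bounded probability density on $[0,1]$. We write
$$H(f)=\int f\ln f,\qquad \mathrm{KL}(f\|f')=\int f\ln\frac f{f'},\qquad \varphi(\lambda)=\ln\int_0^1e^{\lambda x}\,dx .$$

## 3. PROPERTIES OF OPTIMAL BUCKET ORDERS

**The gain.** Placing $u$ before $v$, instead of tying them, lowers the cost by $\psi(C_{uv})$, where
$$\psi(c)=2|c-\tfrac12|-2(1-c)=\max\{4c-3,\,-1\}.$$
Optimal orders therefore maximize the *gain* $\sum_{(u,v)\in B}\psi(C_{uv})$. The *contribution* of an item is the sum of the terms that involve it.

OBSERVATION 1. *An optimal bucket order has nonnegative gain. No item can increase its contribution by moving, and every union of consecutive buckets is itself optimally ordered.*

PROOF. The single bucket has gain zero. Moving an item changes only its contribution. Reordering a union of consecutive buckets changes only the terms inside that union. □

**Example.** Suppose that the average position of $u$ is in the top quarter, that is, $\sum_{v\ne u}C_{uv}>\frac34(n-1)$. Since $\psi(c)\ge4c-3$, putting $u$ alone in front of all other items has positive gain. Thus one lucky item suffices to spoil the single bucket.

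**A dominant bucket.** The next lemma describes the optimum when almost all items are alike.

LEMMA 1. *For every $\delta\in(0,\frac14)$ there is $\varepsilon>0$ with the following property. Let $S$ be a set of $N\ge1/\varepsilon$ items, and let $s:S\to[0,1]$ satisfy*
$$\max_{u\in S}\frac1N\sum_{v\in S}|C_{uv}-s(u)|\le\varepsilon,\qquad \frac1N\sum_{u\in S}|s(u)-\tfrac12|\le\varepsilon. \tag{1}$$
*In every optimal bucket order of $S$, the largest bucket $Z$ has at least $(1-\delta)N$ items. An item $u$ precedes $Z$ if $s(u)\ge\frac34+\delta$, and only if $s(u)\ge\frac34-\delta$. It follows $Z$ if $s(u)\le\frac14-\delta$, and only if $s(u)\le\frac14+\delta$.*

PROOF. Here $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in everything else. Let $B$ be optimal.

By (1), the average of $|C_{uv}-\frac12|$ is at most $2\varepsilon$. As $\psi$ is uniformly continuous, the gain of $B$ is $|B|\psi(\frac12)+o(1)N^2$, where $|B|$ is the number of pairs in $B$. The gain is nonnegative and $\psi(\frac12)<0$, so $|B|=o(1)N^2$. Since $|B|\ge N(N-|Z|)/2$, we get $|Z|=(1-o(1))N$.

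Now place an item $u$ anywhere before $Z$, in $Z$, or anywhere after $Z$. By (1), its contribution divided by $N$ is, respectively,
$$\psi(s(u))+o(1),\qquad o(1),\qquad \psi(1-s(u))+o(1).$$
For small $\varepsilon$, the first value is strictly the largest when $s(u)\ge\frac34+\delta$. It is strictly below the second when $s(u)\le\frac34-\delta$. Observation 1 gives the claims about preceding $Z$, and the other two are symmetric. □

**Other distance measures.** This proof uses only that $\psi$ is continuous and has the sign of $c-\frac34$. Consider a cost $\sum h(|C_{uv}-C^B_{uv}|)$ with $h$ continuous and strictly increasing. Its gain function $2h(|c-\frac12|)-2h(1-c)$ has both properties, so Lemma 1 holds for it. So does Theorem 1, which uses the cost only through Observation 1 and Lemma 1.

## 4. THE ENTROPY TREE

### 4.1 Description of the tree

The nodes of the tree are words $w$ over $\{+,-\}$. A *live* word has a density $f_w$, with distribution function $F_w$, and a value $D_w=H(f_w)$. Informally, $f_w$ describes the scores of a typical item in one bucket.

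The empty word $\emptyset$ is live, with $f_\emptyset=1$. For each live word $w$ define
$$g_{w+}=F_w-\tfrac34,\qquad g_{w-}=\tfrac14-F_w .$$
Thus $\int g_{w+}f\ge0$ says that a score drawn from $f$ exceeds an independent score drawn from $f_w$ with probability at least $\frac34$.

Now let $w$ be a child of a live word. Below, $z$ always ranges over the nonempty prefixes of $w$, including $w$ itself. A density $f$ is *feasible* for $w$ if $\int g_zf\ge0$ for all $z$.

- If some density satisfies all these inequalities strictly, then $w$ is live, and $f_w$ is the feasible density that minimizes $H$.
- Otherwise $w$ is *dead*. It has no children, and $D_w=\infty$.

LEMMA 2. *Let $w$ be a child of a live word.*

*(a) If $w$ is live, then $f_w$ exists and is unique. There are $\lambda_z\ge0$ such that $f_w=\exp(D_w+\sum_z\lambda_zg_z)$, and every density $f$ satisfies*
$$H(f)=D_w+\sum_z\lambda_z\int g_zf+\mathrm{KL}(f\|f_w). \tag{2}$$

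*(b) If $w$ is dead, then $\inf_{\lambda\ge0}\int\exp(\sum_z\lambda_zg_z)=0$.*

PROOF. We use induction on the length of $w$. By part (a) for shorter words, all the $g_z$ extend to entire functions.

(a) Put $\Gamma(\lambda)=-\ln\int e^{\lambda\cdot g}$ and $f^\lambda=e^{\Gamma(\lambda)+\lambda\cdot g}$. For every density $f$,
$$H(f)=\Gamma(\lambda)+\lambda\cdot\int gf+\mathrm{KL}(f\|f^\lambda).$$
Taking $f$ strictly feasible shows that $\Gamma(\lambda)\to-\infty$ as $\lambda\ge0$ tends to infinity. So $\Gamma$ has a maximizer $\lambda\ge0$. There, $\int g_zf^\lambda=-\partial\Gamma/\partial\lambda_z\ge0$, with equality if $\lambda_z>0$. Hence $f^\lambda$ is feasible and $H(f^\lambda)=\Gamma(\lambda)$. The identity shows that every other feasible density has larger $H$.

(b) The vectors $(\int g_zf)_z$ form a convex set that misses the open positive orthant. Separation gives a nonzero $\lambda\ge0$ with $\int(\lambda\cdot g)f\le0$ for all densities $f$. Thus $\lambda\cdot g\le0$ on $[0,1]$.

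Since $g_z(0)+g_z(1)=-\frac12$ for every $z$, the function $\lambda\cdot g$ is not identically zero. Being entire, it has finitely many zeros in $[0,1]$. By dominated convergence, $\int e^{t\lambda\cdot g}\to0$ as $t\to\infty$. □

Write $\Lambda_w=\sum_z\lambda_z$ in case (a). The words $+^k$ are all live, because a density concentrated near 1 is strictly feasible. We abbreviate $D_{+^k}$ to $D_k$. In particular,
$$D_1=\sup_{\lambda\ge0}\{\tfrac34\lambda-\varphi(\lambda)\}\approx0.4086,$$
and $f_+(x)$ is proportional to $e^{\lambda x}$ with $\lambda\approx3.594$. The reflection $x\mapsto1-x$ shows that exchanging the two signs preserves $D_w$.

OBSERVATION 2. *If $w'$ is a child of a live word $w$, then $D_{w'}\ge D_w+D_1$.*

PROOF. Assume that $w'$ is live. Its density is feasible for $w$, so (2) gives $D_{w'}\ge D_w+\mathrm{KL}(f_{w'}\|f_w)$. The change of variable $x\mapsto F_w(x)$ preserves KL. It takes $f_w$ to the uniform density, and $f_{w'}$ to a density with mean at least $\frac34$ or at most $\frac14$. Hence the KL term is at least $D_1$. □

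Let $T(a)$ consist of $\emptyset$ and the words with $D_w<a$, and put
$$K(a)=|T(a)|.$$
Call $a$ *critical* if $a=D_w$ for some $w\neq\emptyset$. By Observation 2, $T(a)$ is a finite tree, and each bounded interval contains finitely many critical values.

### 4.2 Theoretical results

Throughout this subsection the rankings are independent and uniform. Our main result says that the optimum has the shape of the tree.

THEOREM 1. *Suppose that $a_n\to a<\infty$ and $a$ is not critical. Then whp every optimal bucket order has exactly $K(a)$ buckets $Z_w$, one for each $w\in T(a)$. Buckets whose word begins with $w+$ precede $Z_w$, and those whose word begins with $w-$ follow it. Moreover, $|Z_\emptyset|=(1-o(1))n$, and*
$$|Z_w|=n^{1-D_w/a+o(1)}\qquad(w\ne\emptyset).$$

To prove it we compare parts of the optimum with the regions
$$A_w(\delta)=\{x\in[0,1]^m:\ \bar g_z(x)\ge\delta\text{ for all nonempty prefixes }z\text{ of }w\}.$$
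Let $P_w$ be the law of $m$ independent scores with density $f_w$.

LEMMA 3. *Let $w$ be a child of a live word.*

*(a) If $w$ is live, $\delta\ge0$, and $E\subseteq[0,1]^m$ is measurable, then*
$$\mathrm{vol}(A_w(-\delta)\cap E)\le e^{-m(D_w-\Lambda_w\delta)}P_w(E).$$

*(b) If $m\to\infty$ and $\delta\to0$, with either sign, then $-\frac1m\ln\mathrm{vol}\,A_w(\delta)\to D_w$.*

PROOF. By Lemma 2(a), the product $\prod_if_w(x_i)$ is at least $e^{m(D_w-\Lambda_w\delta)}$ on $A_w(-\delta)$. This gives (a), and for live $w$ the upper bound on the volume in (b).

For the lower bound, fix a strictly feasible $f$ and $\theta\in(0,1)$, and draw the coordinates from $f'=(1-\theta)f_w+\theta f$. This density is strictly feasible. By the law of large numbers, with probability tending to 1 we have both $x\in A_w(\delta)$ and $\prod_if'(x_i)\le e^{m(H(f')+\theta)}$. Hence the volume is eventually at least $\frac12e^{-m(H(f')+\theta)}$. Now use $H(f')\le(1-\theta)D_w+\theta H(f)$ and let $\theta\to0$.

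For dead $w$, Markov's inequality bounds the volume by $\left(e^{|\delta|\sum_z\lambda_z}\int e^{\lambda\cdot g}\right)^m$ for every $\lambda\ge0$. Apply Lemma 2(b). □

Given an optimal order, put $S_\emptyset=M$. If $S_w$ is nonempty, let $Z_w$ be its largest bucket. Let $S_{w+}$ and $S_{w-}$ be the parts of $S_w$ before and after $Z_w$. Each $S_w$ is optimally ordered, by Observation 1.

LEMMA 4. *Suppose that $a_n\to a<\infty$, critical or not. There is a sequence $\delta\to0$ such that whp, for every optimal order and every child $w$ of a word in $T(a)$,*
$$\{u:X_u\in A_w(\delta)\}\subseteq S_w\subseteq\{u:X_u\in A_w(-\delta)\}. \tag{3}$$
*For $w\in T(a)$, whp $|S_w|\to\infty$, $|S_w|=e^{m(a-D_w+o(1))}$ and $|Z_w|=(1-o(1))|S_w|$.*

PROOF. We go down the finite tree $T(a)$. Assuming (3) for $w\in T(a)$, we show that for each fixed $\varepsilon>0$, whp $S_w$ satisfies the hypotheses of Lemma 1 with $s(u)=\bar F_w(X_u)$. That lemma then gives the size of $Z_w$. It also gives (3) for both children with any fixed $\delta>0$, and hence with $\delta$ tending to zero slowly enough.

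*The root.* Here (3) is trivial and $s(u)=s_u$. Given $X_u$, the entries $C_{uv}$ with $v\ne u$ are independent, with mean $s_u$ and variance at most $1/(4m)$. Apply Hoeffding's inequality to the sum over $v$ and take a union bound over $u$. Whp the maximum in (1) is at most $m^{-1/2}+n^{-1/3}$. The second average in (1) has expectation at most $m^{-1/2}$, so it too is small whp.

*Other words.* Here $a>D_w>0$, so $m=\Theta(\ln n)$. The sizes of the outer sets in (3) are binomial. By Lemma 3(b), both have mean $e^{m(a-D_w+o(1))}\to\infty$. This gives the size of $S_w$.

Fix $\eta>0$ with $\eta^2<a-D_w$, and for $x\in[0,1]^m$ put
$$E_x=\{y:|c(x,y)-\bar F_w(x)|>\eta\},\qquad E'=\{y:|\bar F_w(y)-\tfrac12|>\eta\}.$$
Under $P_w$, both $c(x,y)$ and $\bar F_w(y)$ are averages of $m$ independent variables in $[0,1]$. Their means are $\bar F_w(x)$ and $\frac12$. So each of the two sets has $P_w$-measure at most $2e^{-2\eta^2m}$.

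Condition on $X_u$. By Lemma 3(a), the number of $v\ne u$ with $X_v\in A_w(-\delta)\cap(E_{X_u}\cup E')$ is binomial with mean at most $e^{m(a-D_w-2\eta^2+o(1))}$. By Chernoff's bound it exceeds $t=e^{m(a-D_w-\eta^2)}$ with probability at most $2^{-t}$. Since $t=n^{\Omega(1)}$, whp this happens for no $u$. As $t=o(|S_w|)$, both quantities in (1) are at most $\eta+o(1)$, and $\eta$ is arbitrarily small.

All the events used depend only on the scores. The conclusions therefore hold for all optimal orders at once. □

PROOF OF THEOREM 1. Lemma 4 provides the buckets $Z_w$ for $w\in T(a)$, with the stated sizes and positions. Any other item lies in $S_w$ for one of the finitely many children $w$ outside $T(a)$. As $a$ is not critical, such a child has $D_w>a$. By Lemma 3(b), the expected number of score vectors in $A_w(-\delta)$ tends to zero. By (3), whp $S_w$ is empty. □

Next we evaluate the first steps of $K$ and bound its growth.

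THEOREM 2. *The function $K$ takes odd values. It equals $1$ on $[0,D_1)$, $3$ on $(D_1,D_2)$, and $5$ on $(D_2,D_2+D_1)$, where $D_2\approx1.356$. As $k\to\infty$ and $a\to\infty$, respectively,*
$$kD_1\le D_k\le(1+o(1))k\ln k,\qquad (2-o(1))\frac a{\ln a}\le K(a)<2^{1+a/D_1}.$$

PROOF. Exchanging signs pairs off the nonempty words, so $K$ is odd. The function $F_+$ is increasing and convex. Hence a density $f$ with mean at least $\frac34$ has $\int F_+f\ge F_+(\frac34)\approx0.39>\frac14$. So $+-$ is dead, and likewise $-+$. Since $F_+(x)\le x$, the second constraint of $++$ implies the first, and
$$D_2=\sup_{\lambda\ge0}\Big\{\tfrac34\lambda-\ln\int e^{\lambda F_+}\Big\}.$$
Observation 2 now gives the three values, the lower bound on $D_k$, and the upper bound on $K$.

For the remaining bounds, index the word $+^j$ by $j$. Each $f_j$ is nondecreasing. Put $b_j=\max_{i\le j}f_i(1)\ge1$ and $\ell_j=\ln(4b_j)$.

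The functions $F_0,\dots,F_{j-1}$ are $b_{j-1}$-Lipschitz. So the uniform density $f$ on $[1-1/(4b_{j-1}),1]$ satisfies $\int F_if\ge\frac78$ for $i<j$. Substituting it in (2) gives
$$\ell_{j-1}\ge D_j+\Lambda_j/8. \tag{4}$$

Also, $\ln f_j$ is $L$-Lipschitz with $L=\Lambda_jb_{j-1}$, so
$$1\ge f_j(1)\int_0^1e^{-Lt}\,dt\ge\frac{f_j(1)}{1+L}.$$
Thus $b_j\le(1+\Lambda_j)b_{j-1}$, and (4) yields $\ell_j\le\ell_{j-1}+\ln(1+8\ell_{j-1})$. Summing gives $\ell_k\le\ln4+k\ln(1+8\ell_k)$, whence $\ell_k\le(1+o(1))k\ln k$. By (4), the same bound holds for $D_k$. Finally, $K(a)\ge2k+1$ whenever $D_k<a$. □

With fewer rankings, including any constant number, the bucket count diverges.

THEOREM 3. *If $a_n\to\infty$, then whp every optimal order has at least $\frac16\ln a_n$ buckets.*

PROOF. Let $U(\tau)$ be the set of items with all scores above $1-e^{-\tau}$. Let $V(\tau)$ be the set with at least $m/8$ such scores. Then
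$$\mathbb E|U(\tau)|=ne^{-\tau m},\qquad \mathbb E|V(\tau)|\le n2^me^{-\tau m/8}.$$

If $u\in U(\tau)$ and $v\notin V(\tau)$, then $\psi(C_{uv})\ge\frac12$. Moving $u$ just in front of its bucket $Z$ therefore gains at least $\frac12(|Z|-|V(\tau)|)-|V(\tau)|$. So in an optimal order, every bucket that meets $U(\tau)$ has at most $3|V(\tau)|$ items.

Take all values $\tau_j=16^j\sqrt{a_n}\le a_n/2$ with $j\ge0$. For large $n$ their number is between $\frac16\ln a_n$ and $\ln a_n$. Whp, for all of them,
$$|U(\tau_j)|\ge\tfrac12ne^{-\tau_jm},\qquad |V(16\tau_j)|\le ne^{-3\tau_jm/2}.$$
Indeed, Chebyshev's and Markov's inequalities bound the failure probabilities by $4/\sqrt n$ and $2e^{-\sqrt{a_n}/2}$.

We may assume that the order has at most $a_n$ buckets. The largest bucket meeting $U(\tau_j)$ then has at least $ne^{-\tau_jm}/(2a_n)$ items. Every bucket meeting $U(\tau_{j+1})$ has at most $3ne^{-3\tau_jm/2}$ items, which is fewer. These largest buckets thus have strictly decreasing sizes and are distinct. □

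The first transition can be located much more precisely.

THEOREM 4. *Let $p_m$ be the probability that the mean of $m$ independent uniform variables on $[0,1]$ exceeds $\frac34$. For every sequence $m=m(n)\ge1$,*
$$\Pr[\text{the single bucket is optimal}]=e^{-2np_m}+o(1).$$

By the theorem of Bahadur and Ranga Rao [5], $p_m\sim c\,e^{-D_1m}/\sqrt m$ for a constant $c>0$. The transition therefore takes place at $m=(\ln n-\frac12\ln\ln n)/D_1+O(1)$.

PROOF. Passing to subsequences, assume that $a_n\to a\in[0,\infty]$. For $a<D_1$ both sides tend to 1, by Theorem 1 and Lemma 3. For $D_1<a<\infty$ both tend to 0, by Lemmas 4 and 3. For $a=\infty$ use Theorem 3 and $p_m\ge4^{-m}$.

Let $a=D_1$ and $Z=Z_\emptyset$. By Lemma 4, items before $Z$ have $s_u\ge\frac34-o(1)$, and items after $Z$ have $s_u\le\frac14+o(1)$. The expected number of items with such scores is $n^{o(1)}$. So whp at most $\sqrt n$ items lie outside $Z$.

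Consider an item with $s_u\ge0.7$. Its contribution anywhere before $Z$, minus its contribution in $Z$, is $\sum_{v\ne u}\psi(C_{uv})+O(\sqrt n)$. We have $\psi(C_{uv})=4C_{uv}-3$ unless $C_{uv}<\frac12$, and given $X_u$ this exception has probability at most $e^{-0.08m}$. Apply Hoeffding's inequality to the sum over $v$. Whp, for all such $u$, the difference is within $n^{1-\gamma}$ of $n(4s_u-3)$, for a constant $\gamma>0$.

Thus $u$ precedes $Z$ exactly when $s_u>\frac34$, unless $|s_u-\frac34|\le n^{-\gamma}$. Under $P_+$ the last event has probability at most $2mf_+(1)n^{-\gamma}$, as we see by conditioning on all scores but one. By Lemma 3(a), the expected number of items for which it occurs is at most $n^{-\gamma+o(1)}$.

The other side of $Z$ is symmetric. So whp, in every optimum, the items outside $Z$ are exactly those with $s_u\notin[\frac14,\frac34]$. There are none with probability $(1-2p_m)^n=e^{-2np_m}+o(1)$. □

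## 5. ARTIFICIAL DATA

We now analyze the data generator of [11], taking its linear extensions to be uniform. Fix $r\ge2$ and a bucket order $G=\langle G_1,\dots,G_r\rangle$ with $|G_l|=(1+o(1))n/r$. In the *planted model*, the first $m_0$ rankings are uniformly random, where $m_0/m\to\rho$. The others are uniformly random linear extensions of $G$, and all rankings are independent. Define
$$J(\rho)=\sup_{\lambda\ge0}\{\lambda-\rho\varphi(2\lambda)-(1-\rho)\varphi(\lambda)\},\qquad a_{\rm OPT}(\rho)=\min\{D_1,J(\rho)\}.$$

THEOREM 5. *In the planted model with $a_n\to a<\infty$, the following hold whp.*

*(a) If $\rho<\frac12$ and $a<a_{\rm OPT}(\rho)$, then $G$ is the unique optimum.*

*(b) If $\rho<\frac12$ and $a>a_{\rm OPT}(\rho)$, or if $\rho>\frac12$, then $G$ is not optimal.*

*(c) If $\rho<\frac14$ and $a$ is not critical, then every optimum has exactly $rK(a)$ buckets.*

The function $J$ decreases from $J(0)=\infty$ to $J(\frac12)\approx0.157$, and crosses $D_1$ at $\rho\approx0.316$. Below this noise level, the binding obstacle is a lucky item that forms a new bucket. Above it, the obstacle is an item that joins a neighboring bucket.

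We use a standard fact about large deviations.

FACT 1. *Let $a_n\to a<\infty$. Suppose that $\frac1m\ln\mathbb Ee^{\lambda mY}\to\Phi(\lambda)$ for all real $\lambda$, with $\Phi$ finite and differentiable. Put $I(t)=\sup_{\lambda\ge0}\{\lambda t-\Phi(\lambda)\}$, and let $Y^*$ be the maximum of $\Theta(n)$ independent copies of $Y$. If $a<I(t)$, then whp $Y^*\le t-\Omega(1)$. If $a>I(t)$ and $\Phi'(0)<t<\Phi'(\infty)$, then whp $Y^*\ge t+\Omega(1)$.*

The first part is Chernoff's bound. The second follows from the Gärtner–Ellis theorem [9, Theorem 2.3.6] and the continuity of $I$ at $t$.

PROOF OF THEOREM 5. Generate the linear extensions by sorting each $G_l$ by score, and put $q_u=\frac1m\sum_{i\le m_0}X_{ui}$. Given $X_u$, the mean of $C_{uv}$ is $s_u$, $q_u$ or $1-m_0/m+q_u$, according as $v$ lies in the same, an earlier or a later planted bucket. As at the root in Lemma 4, whp the average absolute deviation from these means is $o(1)$ in every row.

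*Coarse structure.* Whp all but $o(n)$ items have $s_u=\frac12+o(1)$ and $q_u=\frac\rho2+o(1)$. So, apart from $o(n^2)$ pairs, $C_{uv}=\frac12+o(1)$ inside planted buckets and $C_{uv}=1-\frac\rho2+o(1)$ for $(u,v)\in G$. We have $\psi(1-\frac\rho2)=1-2\rho$. If $\rho>\frac12$, then $G$ has negative gain and is not optimal.

Assume now that $\rho<\frac12$. Departing from $G$ on a typical pair loses at least $1-2\rho-o(1)$, and doing so on any other pair gains at most 2. Hence an optimum differs from $G$ on $o(n^2)$ pairs. It therefore contains buckets $Z_1,\dots,Z_r$, in this order, with $|Z_l\triangle G_l|=o(n)$.

*Single items.* Take any bucket order of this form, and move an item $u\in G_l$ forward from $Z_l$. In units of $n/r$, and up to a uniform $o(1)$, its contribution changes as follows.

- Leaving $Z_l$ adds $\psi(s_u)$.
- Entering an earlier $Z_j$ adds $-\psi(1-q_u)=4q_u-1$.
- Leaving that $Z_j$ at the front adds $\psi(q_u)=-1$.

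Passing a whole bucket adds $4q_u-2\le4\rho-2+o(1)<0$. So, relative to $Z_l$, the best earlier position has value at most
$$\max\{4s_u-3,\ \ 4(s_u+q_u-1),\ \ -1,\ \ 4q_u-2\}+o(1), \tag{5}$$
with equality if $l\ge2$. The last two entries are negative and bounded away from zero.

Apply Fact 1 to $s_u$ at $t=\frac34$, where $I(t)=D_1$. Apply it also to $s_u+q_u$ at $t=1$, where $\Phi(\lambda)=\rho\varphi(2\lambda)+(1-\rho)\varphi(\lambda)$ and $I(t)=J(\rho)$. In the second case $\Phi'(0)=\frac{1+\rho}2<1<1+\rho=\Phi'(\infty)$ if $\rho>0$, while $J(0)=\infty$.

If $a<a_{\rm OPT}(\rho)$, then whp (5) is negative for every item. So no item of $G_l$ precedes $Z_l$ in an optimum. By symmetry none follows it, which proves (a). If $a>a_{\rm OPT}(\rho)$, then whp (5) is positive for some $u\in G_2$. Moving this item improves $G$, which proves (b).

*Low noise.* If $\rho<\frac14$, then for large $n$ we have $C_{uv}>\frac34$ for every $(u,v)\in G$. Sort any bucket order by planted bucket, keeping the relations inside each $G_l$. This increases the gain unless the order already refines $G$. Every optimum is therefore a concatenation of optima for $G_1,\dots,G_r$. The rankings restricted to $G_l$ are independent and uniform, so Theorem 1 gives (c). □

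**The data determine $G$ much earlier.** Two independent uniform orders of $N$ items share a nonempty proper initial set with probability at most $\sum_{i=1}^{N-1}\binom Ni^{-1}=O(1/N)$. Suppose that $m=O(\ln n)$ and $m-m_0\ge2$. Then whp the nonempty initial sets shared by two rankings are exactly the sets $G_1\cup\dots\cup G_l$. The logarithmic number of rankings in Theorem 5 is thus a cost of the objective.

## 6. THE PIVOT ALGORITHM

The bucket pivot algorithm of [11], with its default parameter $\beta=\frac14$, picks a random item $t$. It puts $u$ before $t$ if $C_{tu}<\frac14$, after $t$ if $C_{tu}\ge\frac34$, and in the bucket of $t$ otherwise. It then recurses on both sides. An item now needs to be lucky against only one opponent, and this changes the threshold. Define
$$\kappa(\lambda)=\int_0^1\ln(1-x+xe^\lambda)\,dx=\frac{\lambda}{1-e^{-\lambda}}-1,$$
$$Q=\sup_{\lambda\ge0}\{\tfrac34\lambda-\kappa(\lambda)\}\approx0.1953,\qquad R(\rho)=\sup_{\lambda\ge0}\{\tfrac14\lambda-\rho\kappa(\lambda)\},$$
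and $a_{\rm BP}(\rho)=\min\{Q,R(\rho)\}$.

THEOREM 6. *Consider the planted model with $\rho<\frac12$ and $a_n\to a<\infty$. The probability that the pivot algorithm returns $G$ tends to $1$ if $a<a_{\rm BP}(\rho)$, and to $0$ if $a>a_{\rm BP}(\rho)$. Moreover, $a_{\rm BP}(\rho)\le\frac12a_{\rm OPT}(\rho)$, and $a_{\rm BP}(\rho)\to0$ as $\rho\to\frac12$.*

PROOF. Choose each pivot as the first item of the current set in an independent random ordering of $M$. Let $t_l$ be the first item of $G_l$. The output is $G$ if all comparisons involving $t_1,\dots,t_r$ agree with $G$. It is not $G$ if some comparison with the first pivot disagrees.

Condition on the scores of one such pivot $t$. The comparisons of the other items with $t$ are then independent. For $u$ in the same planted bucket, $mC_{tu}$ is a sum of independent Bernoulli variables with means $X_{ti}$. By the law of large numbers, Fact 1 applies to $C_{tu}$ with $\Phi=\kappa$, and likewise to $C_{ut}$. For $u$ in another planted bucket, it applies with $\Phi=\rho\kappa$ to the fraction of rankings that reverse the pair. (The convergence to $\Phi$ holds in probability. Along subsequences it holds almost surely for rational $\lambda$, and hence for all $\lambda$ by convexity.)

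Errors begin at the levels $\frac34$ and $\frac14$, whose rates are $Q$ and $R(\rho)$. Since $\kappa'(0)=\frac12$ and $\kappa'(\infty)=1$, the derivative condition of Fact 1 holds in the first case, and in the second if $\rho>\frac14$. For $\rho\le\frac14$ it is not needed, as $R(\rho)\ge R(\frac14)=\frac14>Q$. This proves the threshold. As $\rho\to\frac12$, the mean $\rho\kappa'(0)$ tends to $\frac14$, so $R(\rho)\to0$.

To compare the thresholds, we show that $2\kappa(\lambda)\ge\varphi(2\lambda)$ for $\lambda\ge0$. With $h=\lambda/2$, the difference is $2h\coth h-2-\ln\frac{\sinh2h}{2h}$. It vanishes at 0 and has derivative
$$\frac1{\sinh h\cosh h}+\frac1h-\frac{2h}{\sinh^2h}.$$
This is nonnegative by the AM–GM inequality for the first two terms and Lazarević's inequality $(\sinh h/h)^3\ge\cosh h$ [14].

Hence $2Q\le D_1$ and $2R(\rho)\le R'$, where $R'=\sup_{\lambda\ge0}\{\frac14\lambda-\rho\varphi(\lambda)\}$ is the rate for $q_u$ at $\frac14$. Now $s_u+q_u>1$ forces $s_u>\frac34$ or $q_u>\frac14$. So Fact 1 implies $J(\rho)\ge\min\{D_1,R'\}$, and $a_{\rm OPT}(\rho)\ge2a_{\rm BP}(\rho)$ follows. □

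On pure noise, the algorithm's bucket count is at least nearly exponential in $a_n$.

THEOREM 7. *For independent uniform rankings with $a_n\to\infty$, whp the pivot algorithm returns at least $2^{(1-o(1))a_n/\ln a_n}$ buckets.*

PROOF. Let the items be the first $n$ points of an infinite independent uniform sequence in the cube. By exchangeability, we may always pivot on the lowest-numbered item of the current set.

Run the algorithm on the whole sequence. The call indexed by a word $w$ receives the points in a region $W_w$. Given the pivots of its ancestors, its own pivot is uniform in $W_w$. If $w$ has length $j$, those ancestors cut the cube into $(j+1)^m$ boxes, and $W_w$ is a union of such boxes.

Within the box containing the new pivot, the points above it in every coordinate go to one child, and the points below it in every coordinate go to the other. The relative volume of either part is a product of $m$ independent uniform variables. So for a child $w'$, by Cauchy–Schwarz, the conditional expectation of $(\mathrm{vol}\,W_w/\mathrm{vol}\,W_{w'})^{1/2}$ is at most
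$$2^m\sum_{\text{boxes }E\subseteq W_w}\Big(\frac{\mathrm{vol}\,E}{\mathrm{vol}\,W_w}\Big)^{1/2}\le(4(j+1))^{m/2}.$$
For $w$ of length $d$ this gives $\mathbb E(\mathrm{vol}\,W_w)^{-1/2}\le(4d)^{dm/2}$.

Given the pivots on the path to $w$, the index $N_w$ of its pivot is a sum of $d+1$ geometric waiting times, each of mean at most $1/\mathrm{vol}\,W_w$. Jensen's and Markov's inequalities, applied to $N_w^{1/2}$, yield
$$\Pr[N_w>n]\le\big((d+1)(4d)^{dm}/n\big)^{1/2}.$$
Fix $\varepsilon\in(0,1)$ and take $d=\lfloor(1-\varepsilon)a_n/\ln a_n\rfloor$. The bound is at most $n^{-\varepsilon/2+o(1)}$, while $2^d=n^{o(1)}$. So whp all $2^d$ calls at depth $d$ have pivots among the $n$ items, and each produces a bucket. □

## 7. RELATED WORK

The closest work is [11], which introduced the objective, the data generator and the bucket pivot algorithm, the last adapted from Ailon, Charikar and Newman [2]. Its guarantees concern cost and running time, and it studies noise tolerance experimentally. Later papers give other discovery algorithms [4, 10, 13], optimization formulations [3], and medians with constraints on the buckets [15]. We know of no earlier limit law for the number of buckets, or sharp recovery threshold, for this objective.

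Achab, Korba and Clémençon [1] study statistical learning of bucket orders under a different, transportation-based criterion. Braverman and Mossel [6] study the recovery of total orders from noisy data. Our question parallels the finding of Guimerà, Sales-Pardo and Amaral [12] that modularity detects communities in random graphs.

Representing random rankings by points of a cube is standard [16]. Lemma 2(a) is a case of Csiszár's theory of I-projections [7], and Lemma 3(a) is the change of measure behind conditional limit theorems such as [8]. Our contribution is to show that the exact optimum generates a recursion of these projections.

## 8. CONCLUSIONS

On random rankings, the bucket order objective stops creating spurious buckets at about $2.447\ln n$ rankings. With a smaller logarithmic number, away from the critical values, it creates a predictable family of polynomially large buckets. Together they hold a vanishing fraction of the items. Small buckets at the ends of a consensus are therefore weak evidence of real differences when rankings are few.

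We have not determined the growth rate of $K(a)$: our bounds are nearly linear from below and exponential from above. Closing the gap requires understanding the words that contain both signs, and we do not know whether any of them is live. For $m=o(\ln n)$ we have only lower bounds, and the planted case $\rho=\frac12$ remains open.
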